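# Beyond Linear Speedup in Asynchronous Advantage Actor-Critic: Decorrelation by Parallel Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel simulation is a standard way to accelerate reinforcement learning. The asynchronous advantage actor-critic (A3C) algorithm rests on a stronger premise: that parallel workers decorrelate the data well enough to replace experience replay. Existing guarantees miss this effect, since they give at most linear speedup in the number $N$ of workers. This paper establishes the effect for linear critics. Under Markovian sampling, with delays and a changing policy, we show that the critic step size is limited by an *overlap time* $D_N$ in place of the mixing time $\tau$. The overlap time is always $\widetilde O(\tau/N)$ and can be far smaller. For a feature spectrum decaying as $j^{-a}$, this yields a policy evaluation speedup of $N^a$, up to logarithms, over the best-tuned single worker. We also show that the speedup of the full A3C algorithm with two workers can be arbitrarily large. Finally, two workers can learn the critic polynomially faster than every single-worker algorithm with $d^{2-\Omega(1)}$ bits of memory, where $d$ is the feature dimension.

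## 1 Introduction

Consecutive observations of a reinforcement learning (RL) agent are strongly correlated. An online learner therefore fits the region it currently occupies and forgets the others. Experience replay counters this by storing old data. Mnih et al. (2016) proposed instead to run several workers, which at any moment occupy different regions. Some of their speedups were superlinear, such as a factor of 24 with 16 threads for one-step Q-learning.

Shen, Zhang, Hong and Chen (2020) began the finite-time theory of A3C. They measure the gain by
$$\mathrm{Speedup}(N)=\frac{\text{samples needed by one worker}}{\text{samples needed per worker with }N\text{ workers}}.$$
They prove linear speedup for i.i.d. samples. For Markovian samples their bound gives no speedup, although this is the only setting in which there is anything to decorrelate. Three questions remain. **Q1)** In what quantitative sense do parallel workers decorrelate the data? **Q2)** Can the speedup exceed $N$, even against a well-tuned single worker? **Q3)** Could a better single-worker algorithm obtain the same gain without a large memory?

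### 1.1 Related works

**Analysis of TD and AC.** Single-timescale actor-critic (AC) needs $\widetilde O(\epsilon^{-2})$ samples (Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023). Markovian analyses of temporal difference (TD) learning typically scale the step size by $1/\tau$; see Lee and Orabona (2026). With exact features, $\tau$ need not multiply the leading statistical term (Li, Lan and Pananjady, 2021). It still multiplies the optimization term, which is the term we reduce.

**Parallel RL.** Linear speedup under Markovian sampling is known for federated TD and Q-learning (Khodadadian et al., 2022), delayed stochastic approximation (Dal Fabbro et al., 2024), and federated AC (Wang, Yang and Su, 2026). These gains come from averaging noise and are at most $N$. For example, Dal Fabbro et al. require a step size $O(1/\tau)$ per round for every $N$.

**Superlinear effects elsewhere.** Block Kaczmarz methods improve superlinearly with the block size when the spectrum decays (Dereziński and Rebrova, 2024). Many random walks can cover a graph after mixing only partially (Rivera, Sauerwald and Sylvester, 2021). Both phenomena motivated our definition of overlap time. Tu, Frostig and Soltanolkotabi (2024) show that many trajectories give i.i.d. rates for batch least squares.

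**Replay and memory.** Replay provably helps on Markovian data (Nagaraj et al., 2020; Nakul, Li and Pananjady, 2026). Memory lower bounds are known for streaming regression (Dagan, Kur and Shamir, 2019). Chen, Papadimitriou and Peng (2022) use pointer chasing (Nisan and Wigderson, 1993) to bound multi-pass continual learning. Our memory bound adapts that method to Gaussian matrices.

### 1.2 This work

**Our contributions.**

**c1)** We prove that A3C can use a critic step size of order $1/(N(1+D_N))$, up to logarithms. The term $\tau/\lambda$ in the single-worker complexity becomes $(1+D_N)/\lambda$, where $\lambda$ is the least eigenvalue of the feature covariance (Theorems 1 and 2).

**c2)** We prove superlinear speedup. It is at least $N^a$ up to logarithms for power-law features, and unbounded for two workers in a two-room environment (Theorems 3 and 4). All workers may start in the same state. To our knowledge these are the first superlinear speedup guarantees for TD or AC.

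**c3)** We show that no single-worker algorithm with small memory matches the two-worker critic (Theorem 5).

**Technical challenges.**

*The critic moves faster than the chains mix.* The usual proof freezes the parameter for one mixing time. With our step sizes, the critic can change completely in that time. We instead regard each worker as a random quadratic form on the space of *parameter paths*. The sum of these forms concentrates in a norm containing half a time derivative, a norm familiar from parabolic equations. The TD recursion controls the same norm of its own path.

*The workers are dependent.* They share a policy that depends on all their histories. A change of measure restores independence over windows of about one mixing time.

## 2 Preliminaries

### 2.1 Markov decision process and policy gradient

Consider a finite Markov decision process (MDP) with kernel $\mathcal P$, rewards $|r(s,a,s')|\le1$, discount $\gamma\in(0,1)$ and initial law $\eta$. A policy $\pi_\theta$ has state kernel $P_\theta$, value function $V_\theta$, score $\psi_\theta=\nabla\log\pi_\theta$, and visitation measure $d_\theta=(1-\gamma)\sum_t\gamma^t\eta P_\theta^t$. The objective is $J(\theta)=(1-\gamma)\mathbb E_{s\sim\eta}V_\theta(s)$, and
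$$\nabla J(\theta)=\mathbb E_{s\sim d_\theta,\,a\sim\pi_\theta,\,s'\sim\mathcal P}\big[(r+\gamma V_\theta(s')-V_\theta(s))\psi_\theta(s,a)\big].$$
Let $\mathcal S_+$ be the set of states that some transition can enter. It supports the stationary law $\mu_\theta$ of $P_\theta$.

### 2.2 Actor-critic with value function approximation

The critic predicts $\phi(s)^\top\omega$, where $\phi(s)\in\mathbb R^d$. Define
$$\Sigma_\theta=\mathbb E_{\mu_\theta}[\phi\phi^\top],\qquad \epsilon_{\rm app}=\sup_\theta\min_\omega\max_{s\in\mathcal S_+}|\phi(s)^\top\omega-V_\theta(s)|,$$
and let $\omega^*_\theta$ attain the minimum. We write $\|x\|_H^2=x^\top Hx$. The critic error at iteration $k$ is
$$\mathrm{err}_k=\mathbb E_{s\sim\mu_{\theta_k}}\big(\phi(s)^\top\omega_k-V_{\theta_k}(s)\big)^2 .$$

## 3 A3C Implementation

We study the Markovian version of A3C in Shen et al. (2020), with separate actor and critic chains and no regularizer. We remove their projection of the critic. In its place, the actor uses $\widetilde V_\omega$, the prediction $\phi^\top\omega$ clipped to $[-\frac1{1-\gamma},\frac1{1-\gamma}]$.

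**Algorithm 1 (one worker's loop).** The shared memory starts at $\theta_0$ and $\omega_0=0$. The worker starts with arbitrary states $s\in\mathcal S_+$ and $\hat s$.

1. Read $(\theta,\omega)$.
2. Sample $(s,a,s')$ under $\pi_\theta$. Set $\delta=r(s,a,s')+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega$.
3. Sample $(\hat s,\hat a,\hat s')$ under $\pi_\theta$. Set $v=(r(\hat s,\hat a,\hat s')+\gamma\widetilde V_\omega(\hat s')-\widetilde V_\omega(\hat s))\psi_\theta(\hat s,\hat a)$.
4. Atomically add $\beta\delta\phi(s)$ to the shared critic and $\alpha v$ to the shared actor.
5. Set $s\leftarrow s'$. With probability $\gamma$ set $\hat s\leftarrow\hat s'$, and otherwise draw $\hat s\sim\eta$. Repeat.

**Notation on samples.** The subscript $k=0,\dots,K-1$ refers to the $k$th global update, and $\phi_k=\phi(s_k)$. A worker reads immediately after its own write. Update $k$ therefore uses $(\theta_{k^-},\omega_{k^-})$, where $k^-$ is one plus the index of that worker's previous update, or $0$ if there is none. Let $\mathcal F_k$ be the history before the transitions of update $k$ are drawn.

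## 4 Convergence Analysis of A3C

**Assumption 1.** The order of updates is deterministic. For some integer $\zeta\ge1$, any $\zeta N$ consecutive updates include every worker, and any $N$ consecutive updates include no worker more than $\zeta$ times.

**Assumption 2.** $\|\psi_\theta(s,a)\|\le C_\psi$, and $\psi_\theta(s,a)$ is $L_\psi$-Lipschitz in $\theta$.

**Assumption 3.** $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le\kappa\rho^t$ for all $\theta,s,t$, where $\rho<1$.

**Assumption 4.** $\|\phi(s)\|\le1$, and $\Sigma_\theta\succeq\lambda I$ for all $\theta$, where $\lambda>0$.

Assumption 1 says that the workers have comparable speeds. The others are standard. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\gamma,\zeta,C_\psi,L_\psi$. They do not depend on $N,d,\lambda,\kappa$ or $\rho$.

Let $L_P\le C_\psi$ be the least nonnegative constant with $P_{\theta'}(s'|s)\le e^{L_P\|\theta-\theta'\|}P_\theta(s'|s)$ for all $s\in\mathcal S_+$. Put $\ell=\lceil\log K\rceil$, and let $\tau$ be the least integer $\ge\ell$ with $\kappa\rho^\tau\le K^{-10}$. Let $W$ be the least power of two with $W\ge\zeta N\tau$. Set
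$$k_0=(2\ell+1)W,\qquad\mathcal K=\{k_0,\dots,K-W\}.$$
In this section $K\ge\max\{2k_0,1/\lambda,C\}$. In particular $d\le1/\lambda\le K$.

### 4.1 The overlap time

**Definition 1.** For $M>0$, let $D(M)$ be the least $D\ge0$ with the following property. For every $\theta$ and every $b\le\tau$, a stationary trajectory of $P_\theta$ satisfies
$$\frac1M\sum_{t<b}\phi(s_t)\phi(s_t)^\top\preceq b\,\Sigma_\theta+D\,I$$
with probability at least $1-K^{-10}$. The *overlap time* of $N$ workers is $D_N=D(N/(C_1\ell^4))$, where $C_1$ is a large constant.

Thus a worker may overrepresent any feature direction by a factor of about $N$ at no cost. Only the excess counts.

**Proposition 1.** In (b) and (c), the hypothesis is required for all $\theta$ and all $s\in\mathcal S_+$.

- (a) $D(M)\le\tau/M$.
- (b) If $\phi(s)^\top(\Sigma_\theta+\nu I)^{-1}\phi(s)\le M$, then $D(M)\le\tau\nu$.
- (c) If $\mathbb E[\phi(s_b)\phi(s_b)^\top\mid s_0=s]\preceq\frac M2\Sigma_\theta$ for some $b\ge1$, then $D(M)\lesssim b\ell/M$.

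Part (a) corresponds to linear speedup. Part (b) exploits the geometry of the features, and gives $D_N=0$ once $N/(C_1\ell^4)$ exceeds the largest leverage score. Part (c) exploits partial mixing. For the lazy walk on an $n$-cycle it gives $D_N=\widetilde O(1+n^2/N^3)$ for arbitrary features, although $\tau\gtrsim n^2$.

### 4.2 Convergence with Markovian sampling

For a small enough constant $c$, we require
$$\beta\le\frac{c}{N(\ell+D_N)},\qquad \alpha L_PW^{3/2}\sqrt\ell\le c,\qquad\text{and put }\ \sigma=c\min\{\beta\lambda,1/k_0\}.\tag{1}$$

**Theorem 1 (Critic convergence).** Under Assumptions 1–4 and (1),
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb E\,\mathrm{err}_k\lesssim\frac1{\beta\lambda K}+\beta+\frac{\alpha^2}{\sigma^2}+\epsilon_{\rm app}^2 .$$

The actor queries the critic on its own chain, so we need to compare the two sampling laws.

**Assumption 5.** $\mathbb E_{s'\sim d_\theta P_\theta}[\phi(s')\phi(s')^\top]\preceq\chi\Sigma_\theta$ for all $\theta$.

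**Theorem 2 (Actor convergence).** Suppose Assumptions 1–5 and (1) hold, and $0<\alpha\le c'\sigma$ for a small enough $c'$. Then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\lesssim\frac1{\alpha K}+\beta+\alpha^2N^2+\epsilon_{\rm app}^2 .$$
Here $c'$ and the hidden constant also depend on $\chi$.

Taking the largest admissible step sizes with $\beta\le c\epsilon$ and $\alpha\le c\sqrt\epsilon/N$ gives the following.

**Corollary 1 (Samples per worker).** For $\epsilon\in(0,1)$, the bound in Theorem 2 is $O(\epsilon+\epsilon_{\rm app}^2)$ once
$$\frac KN\ge C\ell\left(\frac1{N\lambda\epsilon^2}+\frac{1+D_N}{\lambda\epsilon}+\frac{\tau+L_P\sqrt{N\tau^3}}{\epsilon}+\frac1{\epsilon^{3/2}}\right).$$
For policy evaluation ($\alpha=0$), the same accuracy is reached in Theorem 1 once
$$\frac KN\ge C\ell\left(\frac1{N\lambda\epsilon^2}+\frac{1+D_N}{\lambda\epsilon}+\tau\right).\tag{2}$$

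**Remark 1.** The terms that contain $1/\lambda$ depend on mixing only through $D_N$. The product $D_N/\lambda$ cannot be improved in general, up to logarithms. Take tabular features and a chain that resamples its state uniformly with probability $1/T$. Then $D_N/\lambda=\widetilde O(Td/N)$, and workers with a common start need $\Omega(Td/N)$ steps each to see half of the states.

## 5 Superlinear Speedup

### 5.1 Features with a decaying spectrum

Fix $a>1$, on which constants may now depend. The state is $x\in\{\pm1\}^d$. It is resampled uniformly with probability $1/T$ and otherwise stays fixed. Let $\phi_j(x)=\sqrt{\lambda_j}\,x_j$, where $\lambda_j\propto j^{-a}$ and $\sum_j\lambda_j=1$. Put $V(x)=x_d/2$ and $r=V(x)-\gamma V(x')$, so that $V$ is the value function.

**Theorem 3 (Polynomial superlinear speedup).** Let $N\ge2$, $d\ge\max\{N,C\}$ and $T\ge N^a$. Then $N$ workers reach average critic error $1/100$ with $\widetilde O(Td^a/N^a)$ samples each. For one worker with any constant step size, the expected error averaged over any two or more consecutive iterations $k\le cTd^a$ is at least $1/48$. Hence
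$$\mathrm{Speedup}(N)\ge N^a/\mathrm{polylog}(Td).$$

### 5.2 Two workers against one

Let $p$ be even and $d=pm$. Given $X_2,\dots,X_p\in\mathbb R^{m\times m}$, let $\Phi$ be the $d\times d$ matrix with identity diagonal blocks, $-X_j$ in block $(j,j-1)$, and zeros elsewhere. Call $\Phi$ *admissible* if all rows of the $X_j$ have norm at most $3$ and $\|\Phi^{-1}\|\le10d$.

The *two-room environment* is defined as follows.

- Each row of $\Phi$ is a state, whose feature is that row divided by $4$. There are also two hubs with feature $0$.
- Room 1 contains hub 1 and the rows in odd blocks. Room 0 contains hub 0 and the other rows.
- A row state moves to its hub. A hub moves to the other hub with probability $1/T$, moves to a uniform row of its own room with probability $1/2$, and otherwise stays. We take $T=d^{16}$.
- The reward is $V(s)-\gamma V(s')$, where $V$ is the indicator of the first block of rows.

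All critic chains start at hub 1. The value function is $V=\phi^\top\omega^*$, where $\omega^*=4(w_1,\dots,w_p)$, $w_1=\mathbf 1$ and $w_j=X_jw_{j-1}$. Each row has stationary mass $1/(3d)$. For admissible $\Phi$ we therefore have
$$\Sigma=\frac{\Phi^\top\Phi}{48d}\succeq\frac{I}{4800d^3},\qquad\|\omega^*\|^2\lesssim d^3.\tag{3}$$

**Theorem 4 (Unbounded speedup of A3C).** Let $0<\epsilon<\gamma^2(1-\gamma)^2/32$, and let $d\ge C/\epsilon$ be even. There is an MDP satisfying Assumptions 2–4, with $\epsilon_{\rm app}=0$, on which the following hold.

- Two alternating workers achieve $\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\le\epsilon$ with $K\lesssim T/\epsilon$.
- One worker has $\mathbb E\|\nabla J(\theta_k)\|^2>\epsilon$ for all $k\le dT/4$. This holds for arbitrary, even adaptive, step sizes, with or without projection onto a centered ball.

Hence $\mathrm{Speedup}(2)\gtrsim\epsilon d$.

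Now consider an arbitrary algorithm that observes the states, features and rewards of one trajectory. It has unlimited computation, a clock and free randomness. It keeps a bounded number of bits between steps, and outputs a critic $\omega$ from its final memory.

**Theorem 5 (A second worker replaces memory).** Let $p$ be even and sufficiently large, and let $m$ be a multiple of $2p^2$.

- On every admissible two-room environment, two alternating workers reach critic error $d^{-4}$ in $O(T)$ steps with probability at least $3/4$. They store $O(d)$ numbers.
- For every single-trajectory algorithm with at most $d^2/p^8$ bits and at most $pT/10$ steps, there is an admissible environment on which it reaches this error with probability at most $1/4$.

For fixed $u\in(0,1)$, the gap against memory $d^{2-u}$ is thus of order $d^{u/8}$. The lower bound concerns the weights of a linear critic, which are needed to evaluate new states. It does not apply to arbitrary predictors on the visited states.

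## 6 Conclusions

Parallel workers let the critic use step sizes that the mixing time of a single worker would forbid. The overlap time quantifies this gain, and the resulting speedup can greatly exceed the number of workers.

Our analysis treats the discount as a constant, assumes comparable worker speeds, and measures approximation error in the supremum norm. We have not shown that $D_N$ is tight on every instance. Two natural next steps are to remove the additive term $L_P\sqrt{N\tau^3}/\epsilon$ and to treat nonlinear critics.

# Supplementary Material

## A Preliminary Lemmas

### A.1 Matrix concentration

We use the following case of the matrix Freedman inequality (Tropp, 2011). Let $Y_i$ be adapted $n\times n$ matrices with $0\preceq Y_i\preceq\varpi I$ and $\sum_i\mathbb E_{i-1}Y_i\preceq I$. Then, for $0<x\le1$,
$$\mathbb P\Big(\big\|\textstyle\sum_i(Y_i-\mathbb E_{i-1}Y_i)\big\|\ge x\Big)\le2n\,e^{-3x^2/(8\varpi)}.\tag{4}$$

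*Proof of Proposition 1.* Part (a) follows from $\phi\phi^\top\preceq I$, and (b) from $\phi\phi^\top\preceq M(\Sigma_\theta+\nu I)$.

For (c), averaging the hypothesis over $\mu_\theta$ shows that $M\ge2$. Split the time indices into residue classes modulo $b$. For a class of size $n$, put $H=\frac M2n\Sigma_\theta+C\ell I$ and apply (4) with $x=1$ to the matrices $H^{-1/2}\phi\phi^\top H^{-1/2}$. With probability at least $1-K^{-11}$, the sum over the class is at most $2H$. Summing over the nonempty classes proves the claim. ∎

### A.2 An energy inequality for the critic

We compare $\omega_k$ with a slowly moving target:
$$\bar\omega_0=\omega^*_{\theta_0},\qquad\bar\omega_{k+1}=\bar\omega_k+\sigma(\omega^*_{\theta_k}-\bar\omega_k),\qquad e_k=\omega_k-\bar\omega_k .$$
Define
$$y_k=\phi_k^\top e_k,\qquad \xi_k=r_k+\gamma V_{\theta_{k^-}}(s_k')-V_{\theta_{k^-}}(s_k),\qquad h_k=\delta_k-\xi_k,$$
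$$q_k=\epsilon_{\rm app}+\max_{s\in\mathcal S_+}|\phi(s)^\top\bar\omega_k-V_{\theta_k}(s)|.$$
The $\xi_k$ are bounded martingale differences. The next lemma uses no mixing. It adapts the telescoping argument of Schapire and Warmuth (1996) to interleaved trajectories.

**Lemma 1.** Suppose $\beta N\le c$ and $\sigma\le\beta\lambda$.

(a) On every trajectory, $\|\omega_k\|^2\lesssim\beta K$ for $k\le K$.

(b) We have
$$\max_{k\le K}\mathbb E\|e_k\|^2+\beta\sum_{k<K}\mathbb E(y_k^2+h_k^2)\lesssim\frac1\lambda+\beta^2K+\sum_{k<K}\mathbb E\big(\beta q_k^2+\sigma\|e_k\|^2\big).$$

(c) Suppose a fixed $\omega^*$ has zero TD error on every critic transition, and take $e_k=\omega_k-\omega^*$. Then, for all $k_1\le k_2$,
$$\|e_{k_2}\|^2+\beta\sum_{k_1\le k<k_2}(y_k^2+\delta_k^2)\lesssim\|e_{k_1}\|^2+\beta\sum_{k_1-\zeta N\le k<k_1}\delta_k^2 .$$

*Proof.* Let $u_k=\bar\omega_{k+1}-\bar\omega_k$. The pathwise calculation uses only two facts:
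$$|r_k+(\gamma\phi(s'_k)-\phi_k)^\top\bar\omega_{k^-}-\xi_k|\le2q_{k^-},\qquad\max_{s\in\mathcal S_+}|\phi(s)^\top u_k|\le\sigma q_k.\tag{5}$$
Put $x_k=\phi_k^\top e_{k^-}$, $x_k'=\phi(s_k')^\top e_{k+1}$, and
$$\Delta_k=\|\omega_k-\omega_{k^-}\|+\beta|\delta_k|+\sigma\sum_{l=k^-}^kq_l .$$
Then $|y_k-x_k|\le\Delta_k$ and $|h_k-(\gamma x_k'-x_k)|\le2q_{k^-}+\Delta_k$. We also have $2x(\gamma x'-x)\le x'^2-x^2-(1-\gamma)(x^2+x'^2)$. Young's inequality gives
$$2h_ky_k\le x_k'^2-x_k^2-c_\gamma(y_k^2+h_k^2)+C(q_{k^-}^2+\Delta_k^2)$$
for some $c_\gamma>0$. By (5), $\|u_k\|^2\le\sigma^2q_k^2/\lambda$. Expanding $e_{k+1}=e_k+\beta\delta_k\phi_k-u_k$ yields
$$\|e_{k+1}\|^2\le(1+\sigma)\|e_k\|^2+2\beta(h_k+\xi_k)y_k+4\beta^2(h_k^2+\xi_k^2)+3\beta q_k^2 .$$

Sum over $k_1\le k<k_2$. The number $x_k'$ equals $x_l$ at the same worker's next update $l$. Hence $\sum(x_k'^2-x_k^2)\le\sum_{j\in\mathcal T}\|e_j\|^2$ for a deterministic set $\mathcal T\subset(k_1,k_2]$ of size at most $N$.

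Let $\Xi_k=\xi_k^2+\beta\|\sum_{k^-\le l<k}\xi_l\phi_l\|^2$. Since $k-k^-<\zeta N$,
$$\Delta_k^2\lesssim\beta^2N\sum_{l=k^-}^k(h_l^2+q_l^2)+\beta\,\Xi_k .$$
Each $l$ occurs in at most $\zeta N$ of these sums. For small $\beta N$, the $h_l^2$ terms with $l\ge k_1$ are therefore absorbed, and
$$\begin{aligned}\|e_{k_2}\|^2+\frac{c_\gamma\beta}2\sum_{k_1\le k<k_2}(y_k^2+h_k^2)\le{}&\|e_{k_1}\|^2+\beta\sum_{j\in\mathcal T}\|e_j\|^2+C\beta\sum_{k_1-\zeta N\le l<k_1}(h_l^2+q_l^2)\\&+\sum_{k_1\le k<k_2}\Big(2\beta\xi_ky_k+\sigma\|e_k\|^2+C\beta(q_k^2+q_{k^-}^2)+C\beta^2\Xi_k\Big).\end{aligned}$$
Terms with negative indices are omitted. In each case below, maximizing over $k_2$ absorbs the sum over $\mathcal T$, because $\beta N\le1/2$.

For (a), (5) holds with $\bar\omega=0$, $\xi=0$, $q=1$ and $\sigma=0$. For (c), it holds with $\bar\omega=\omega^*$ and $\xi=q=\sigma=0$.

For (b), take $k_1=0$ and take expectations before maximizing. We have $\mathbb E\xi_ky_k=0$, $\mathbb E\,\Xi_k\lesssim1$ and $\|\omega_\theta^*\|^2\lesssim1/\lambda$. Finally, $\sum q_{k^-}^2\le5\sum q_k^2$, since $k\mapsto k^-$ repeats only the value $0$ and $q_0\le2q_k$. ∎

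When $K\ge1/\lambda$, part (a) gives the pathwise bound $\|e_k\|^2+h_k^2\lesssim K$.

### A.3 Auxiliary Markov chains

As in Zou, Xu and Liang (2019), we freeze the policy over a window. We do so for all workers jointly. Fix $0\le t\le K-2W$, and put $I_t=[t+W,t+2W)$ and $\mathbf s=(s_k)_{k\in I_t}$. Let $\mathbb E^\circ$ denote expectation when the workers follow independent stationary $P_{\theta_t}$-chains. Set $\iota=10^{-3}$.

**Lemma 2.** Assume (1). For every $f$ with values in $[0,1]$, possibly depending on $\mathcal F_t$, each of $\mathbb E[f(\mathbf s)\mid\mathcal F_t]$ and $\mathbb E^\circ f(\mathbf s)$ is at most $1+\iota$ times the other, plus $CK^{-9}$. Moreover, $\Sigma_{\theta_k}\preceq2\Sigma_{\theta_l}$ whenever $|k-l|\le2W$.

*Proof.* Modify the process on $[t,t+2W)$ by drawing each $s_k'$ from $P_{\theta_t}(\cdot|s_k)$. Draw the action from its original conditional law given $(s_k,s_k')$. Under the modified law, the critic state chains are independent given $\mathcal F_t$. Each makes at least $\tau$ steps before $I_t$. So the law of $\mathbf s$ is within $NK^{-10}$ of its law under $\mathbb E^\circ$.

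Actor increments are $O(\alpha)$ under both laws. The log-likelihood ratio between the laws is therefore a sum of $2W$ terms bounded by $z=CL_P\alpha W$. By Hoeffding's lemma, their conditional means have absolute value at most $z^2/2$ under either law. Azuma's inequality bounds the absolute value of the sum by $Wz^2+Cz\sqrt{W\ell}$, except with probability $K^{-10}$. By (1), this is at most $\log(1+\iota)$, which proves the first claim.

For the second, apply the same argument to one chain run for $\tau$ steps under two fixed parameters at distance $O(\alpha W)$. Taking $f=(\phi^\top x)^2$ for unit vectors $x$ gives $\Sigma_{\theta'}\preceq(1+\iota)\Sigma_\theta+CK^{-9}I\preceq2\Sigma_\theta$. ∎

### A.4 The actor recursion

Let $f_k=\widetilde V_{\omega_{k^-}}-V_{\theta_{k^-}}$, and put $\theta_k=\theta_0$ for $k<0$. Define
$$G=\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2,\qquad B=\frac1K\sum_{k<K}\mathbb Ef_k(\hat s_k')^2 .$$

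**Lemma 3.** Under Assumptions 1 and 2, $G\lesssim\frac1{\alpha K}+\alpha+\alpha^2N^2+B$. For every $j\ge1$,
$$\frac1K\sum_{k<K}\mathbb E\|\theta_k-\theta_{k-j}\|^2\lesssim\alpha^2(N^2+j)+\alpha^2j^2(G+B+\alpha^2N^2).$$

*Proof.* We combine a Poisson equation (Benveniste et al., 1990) with a perturbed iterate (Mania et al., 2017). Let $U_\theta=\nabla_\theta V_\theta$ and $g_\theta(s)=\mathbb E[(r+\gamma V_\theta(s')-V_\theta(s))\psi_\theta\mid s]$. Differentiating the Bellman equation gives $U_\theta=g_\theta+\gamma P_\theta U_\theta$. Thus $U_\theta$ is bounded. It follows that $V_\theta$, $g_\theta$, $U_\theta$ and $\nabla J$ are Lipschitz in $\theta$. For the actor kernel $\hat P_\theta=\gamma P_\theta+(1-\gamma)\eta$, the same identity reads
$$g_\theta-\nabla J(\theta)=U_\theta-\hat P_\theta U_\theta .$$

Since the score has mean zero, $\mathbb E[v_k\mid\mathcal F_k]=g_{\theta_{k^-}}(\hat s_k)+b_k$, where $\|b_k\|^2\lesssim\mathbb E[f_k(\hat s_k')^2\mid\mathcal F_k]$. Let $Z_k$ be the sum of $U_\theta(\hat s)$ over the workers, using the parameter and actor state that each holds before update $k$. Put $\tilde\theta_k=\theta_k+\alpha Z_k$. Then $\|\tilde\theta_k-\theta_k\|\lesssim\alpha N$, $\|\tilde\theta_{k+1}-\tilde\theta_k\|\lesssim\alpha$, and
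$$\tilde\theta_{k+1}-\tilde\theta_k=\alpha\big(\nabla J(\theta_k)+b_k+n_k+O(\alpha N)\big),\tag{6}$$
where the $n_k$ are bounded martingale differences. Smoothness gives
$$\mathbb EJ(\tilde\theta_{k+1})-\mathbb EJ(\tilde\theta_k)\ge\tfrac\alpha2\mathbb E\|\nabla J(\theta_k)\|^2-C\alpha\big(\mathbb E\|b_k\|^2+\alpha^2N^2+\alpha\big).$$
Summing and using $|J|\le1$ proves the first claim. For the second, sum (6) over $j$ steps. Use orthogonality for the $n_k$ and Cauchy–Schwarz for the other terms. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Define
$$\mathcal E_k=\mathbb E\|e_k\|_{\Sigma_{\theta_k}}^2,\qquad F(n)=\sum_{k=n}^{K-W}\mathcal E_k,\qquad R=\sum_{k<K}\mathbb E(y_k^2+h_k^2+q_k^2)+\beta K+1 .$$
The key step is Lemma 5 in Section C.1. It states that, for $W\le t\le K-2W$,
$$\sum_{k\in I_t}\mathcal E_k\le\frac W{10}\mathcal E_t+C\sum_{t\le k<t+2W}\mathbb E(y_k^2+h_k^2+q_k^2)+CW\Big(\beta+\frac1K\Big).\tag{7}$$
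For $n\ge W$, sum (7) over $n\le t\le K-2W$. Each $k\in[n+2W,K-W]$ appears $W$ times on the left, so $F(n+2W)\le F(n)/10+CR$. Since $F(W)\lesssim K^2$, iterating $\ell$ times gives $F(k_0)\lesssim R$.

Next,
$$\sigma\sum_{k<K}\mathbb E\|e_k\|^2\le\frac\sigma\lambda F(k_0)+2\sigma k_0\max_k\mathbb E\|e_k\|^2\le Cc\beta R+2c\max_k\mathbb E\|e_k\|^2 .$$
Substitute this into Lemma 1(b). For small $c$ we obtain
$$F(k_0)\lesssim R\lesssim\frac1{\beta\lambda}+\beta K+\sum_{k<K}\mathbb Eq_k^2.\tag{8}$$

We have $\bar\omega_k=\sum_{j\ge1}\sigma(1-\sigma)^{j-1}\omega^*_{\theta_{k-j}}$, and $V_\theta$ is Lipschitz. By Jensen's inequality,
$$q_k^2\lesssim\epsilon_{\rm app}^2+\sum_{j\ge1}\sigma(1-\sigma)^{j-1}\|\theta_k-\theta_{k-j}\|^2.\tag{9}$$
The last sum is $O(\alpha^2/\sigma^2)$. The theorem follows because $\mathbb E\,\mathrm{err}_k\le2\mathcal E_k+2\mathbb Eq_k^2$ and $|\mathcal K|\ge K/3$. ∎

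### B.2 Proof of Theorem 2

Let $n=\lceil10\ell/(1-\gamma)\rceil$ and $W'=\zeta N(n+1)$. Our step sizes satisfy $\beta W'\lesssim1$ and $\sigma W'\lesssim1$. They also satisfy $\alpha nW'\lesssim1$, because $k_0\ge N\ell^2$.

Consider $k$ with $t=k-W'\in\mathcal K$. The worker making update $k$ makes more than $n$ updates in $[t,k)$. Its kernels there are at most $e^{C\alpha W'}P_{\theta_t}$ entrywise. Decompose according to the last restart of its actor chain, and condition successively along the path after that restart. Given $\mathcal F_t$, the law of $\hat s_k'$ is then at most
$$\sum_{j<n}(1-\gamma)\gamma^je^{C\alpha W'(j+1)}\eta P_{\theta_t}^{j+1}\le C\,d_{\theta_t}P_{\theta_t},$$
plus a measure of mass $\gamma^n\le K^{-10}$. By Assumption 5, $\mathbb E(\phi(\hat s_k')^\top e_t)^2\lesssim\mathcal E_t+K^{-9}$.

Clipping cannot increase the prediction error, so
$$|f_k(\hat s_k')|\le|\phi(\hat s_k')^\top e_t|+\|\omega_{k^-}-\omega_t\|+\sigma\sum_{l=t}^kq_l+q_{k^-}.$$
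Also $\mathbb E\|\omega_{k^-}-\omega_t\|^2\lesssim\beta^2W'(1+\sum_{l=t}^k\mathbb Eh_l^2)$. For the remaining $O(k_0)$ values of $k$, use $|f_k|\lesssim1$. Summing over $k$ gives $KB\lesssim R+k_0$.

Now combine (8), (9) and both parts of Lemma 3:
$$G+B\lesssim\frac1{\alpha K}+\frac1{\beta\lambda K}+\frac{k_0}K+\alpha+\beta+\frac{\alpha^2}\sigma+\alpha^2N^2+\epsilon_{\rm app}^2+\frac{\alpha^2}{\sigma^2}(G+B).$$
For small $c'$ the last term is absorbed. The theorem follows from $\alpha\le\sigma\le\min\{\beta\lambda,1/k_0\}$. ∎

### B.3 Proof of Theorem 3

Here $\lambda=\lambda_d\asymp d^{-a}$ and $\tau\lesssim T\ell$. For every state,
$$\phi^\top(\Sigma+\nu I)^{-1}\phi=\sum_j\frac{\lambda_j}{\lambda_j+\nu}\lesssim\nu^{-1/a}.$$
Proposition 1(b) gives $D_N=\widetilde O(TN^{-a})$. The upper bound now follows from (2), with $\epsilon$ a small constant.

For one worker, let $e_k=\omega_k-\omega^*$, $A_k=\sqrt\lambda\,\mathbb Ee_{k,d}$ and $Y_k=\mathbb E[x_{k,d}\,\phi_k^\top e_k]$. Then $A_0=Y_0=-1/2$ and $\mathbb E\,\mathrm{err}_k\ge A_k^2$.

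Condition on whether the state is resampled. Since $\|\phi\|=1$ and a fresh state has vanishing odd moments,
$$A_{k+1}=A_k-gY_k,\qquad Y_{k+1}=A_k/T+\varrho Y_k,$$
where
$$g=\beta\lambda(1-\gamma+\gamma/T),\qquad\varrho=(1-1/T)(1-\beta(1-\gamma))-\beta\lambda/T .$$
For every $\beta>0$ we have $g\le\beta\lambda$ and $1-\varrho\ge1/T+\beta(1-\gamma)/2$. Hence $g/T\lesssim\lambda(1-\varrho)^2$. For large $d$, the eigenvalues are therefore real. They equal $z_1=1-u$ and $z_2=\varrho+u<z_1$, where
$$0\le u\le\frac{2g}{T(1-\varrho)}\lesssim\frac\lambda T .$$
Matching $A_0$ and $A_1$ gives
$$-2A_k=(1-w)z_1^k+wz_2^k,\qquad w=\frac{g-u}{1-\varrho-2u},\qquad|w|\lesssim\lambda .$$

For $k\le cT/\lambda$, the first term is at least $3/4$. If $z_2\ge0$, the second is at least $-1/4$. If $z_2<0$, it is nonnegative for every other $k$. So at least one of any two consecutive iterates has $A_k^2\ge1/16$. ∎

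### B.4 Proof of Theorem 4

Take the two-room environment with $m=1$ and all $X_j=1$. This is the chain matrix of Nesterov (2004), split between the rooms. It is admissible.

Add an initial state $s_\star$ with feature $0$, and a state $z$ with feature $(0,\dots,0,1/4)$. At $s_\star$, action 1 leads to $z$ and action 0 leads to hub 1, both with reward $0$. The state $z$ leads to hub 1 with reward $1$. Let $\pi_\theta(1|s_\star)=1/(1+e^{-\theta})$ and $\theta_0=0$. Elsewhere the policy is uniform and actions have no effect. Then $\epsilon_{\rm app}=0$ and $J'(0)=\gamma(1-\gamma)/4$.

*One worker.* Suppose $\omega$ is supported on its first $j$ coordinates. Hubs cause no update, and rows beyond $j+1$ have zero TD error. Only row $j+1$ can extend the support beyond $j$, and row $j+2$ lies in the other room. Each stay in a room therefore increases $j$ by at most one. Projection onto a centered ball preserves the support.

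Until there have been $d-1$ room changes, the last coordinate of $\omega$ is zero. Every actor update is then zero, so $\theta=0$. For $k\le dT/4$, Markov's inequality shows that this holds with probability at least $1/2$. Hence $\mathbb E\|\nabla J(\theta_k)\|^2\ge\gamma^2(1-\gamma)^2/32$.

*Two workers.* Take $\beta$ a small constant. Lemma 6 gives $B\lesssim T/K+1/d$. With $\alpha=K^{-1/2}$, Lemma 3 gives $G\lesssim K^{-1/2}+T/K+1/d$. Choose $K=\lceil CT/\epsilon\rceil$. ∎

### B.5 Proof of Theorem 5

The upper bound follows from Lemma 6 and Markov's inequality.

For the lower bound, draw the entries of the $X_j$ independently from $\mathcal N(0,1/m)$. Then
$$\mathbb E\|\Phi^{-1}\|_F^2=\frac{mp(p+1)}2\le d^2,\qquad\mathbb E\|w_p\|^{-2}=\frac1m\Big(\frac m{m-2}\Big)^{p-1}.$$
A row has norm above $3$ with probability at most $e^{-2m}$. So with probability at least $0.98$, $\Phi$ is admissible and $\|w_p\|\ge1$. Call such an instance good.

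Let $u_j=w_j/\|w_j\|$, which is uniform on the sphere for $j\ge2$. On a good instance, error at most $d^{-4}$ implies $\|\omega-\omega^*\|\le1$ by (3). The last block of $\omega$ then has cosine at least $1/2$ with $u_p$.

The sequence of state labels is independent of the $X_j$. With probability at least $4/5$, it contains fewer than $p/2$ room changes. Fix such a sequence and the algorithm's random bits.

Let $Y_j$ be the memory at the end of the $j$th stay in a room, or the final memory if the run ends first. Let $\mathcal X_j$ denote the matrices whose index has the parity of $j$. Then $Y_j$ is a function of $(Y_{j-1},\mathcal X_j)$. Put $Z_j=(Y_1,\dots,Y_j,X_2,\dots,X_j)$.

Each $Z_j$ extends $Z_{j-1}$ by a function of $(Z_{j-1},\mathcal X_j)$. By induction, the odd and even matrices are independent given $Z_j$. The chain rule also gives
$$I(X_{j+1};Z_{j-1})\le H(Y_1,\dots,Y_{j-1})\le m^2/p^5 .$$

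Let $a_j=I(u_j;Z_{j-1})$. Then $a_2=0$, since $Y_1$ depends only on odd matrices. As $u_j$ is a function of $(Z_{j-1},\mathcal X_j)$, conditional independence gives
$$a_{j+1}\le I(X_{j+1}u_j;Z_{j-1},\mathcal X_j)=I(X_{j+1}u_j;Z_{j-1},u_j).$$
Lemma 7, with $n=m/p^2$, yields
$$a_{j+1}\le(1-2/p^2)^{-1}\big(a_j+Cmp^{-3/2}\big).$$
Hence $a_p\lesssim m/\sqrt p$.

The output is a function of $Z_{p-1}$. A spherical cap of cosine $1/2$ has measure at most $e^{-m/8}$. By Fano's inequality, the output has the required cosine with probability at most $8(a_p+\log2)/m=O(p^{-1/2})$.

The average success probability over good instances is thus at most $(1/5+O(p^{-1/2}))/0.98$, which is below $1/4$ for large $p$. ∎

## C Supporting Lemmas

### C.1 Supporting lemmas for Theorem 1

Fix $0\le t\le K-2W$. Write $\Sigma=\Sigma_{\theta_t}$ and $W=2^L$. A *path* is a sequence $f=(f_k)_{k\in I_t}$ in $\mathbb R^d$. We identify a vector with the corresponding constant path.

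Let $\mathsf A_j$ average a path over each dyadic block of length $2^j$ in $I_t$. Put $\Pi_j=\mathsf A_j-\mathsf A_{j+1}$ for $0\le j<L$, and $\Pi_L=\mathsf A_L$. These are mutually orthogonal projections that sum to the identity. Let
$$\nu_j=2^{-j}/\beta,\qquad H_j=\Sigma+\nu_jI .$$
Define three quadratic forms on paths, identified with symmetric matrices of order $dW\le K^2$:
$$\mathsf G(f)=\sum_k(\phi_k^\top f_k)^2,\qquad\mathsf S(f)=\sum_k\|f_k\|_\Sigma^2,\qquad\mathsf H(f)=\sum_{j=0}^L\sum_k\|(\Pi_jf)_k\|_{H_j}^2 .$$
Note that $\mathsf H\succeq\mathsf S\succeq I/K$. Set $\varepsilon_0=\iota/\ell$.

**Lemma 4 (Concentration on paths).** Assume (1). Given $\mathcal F_t$, the event
$$\Omega_t=\{-\varepsilon_0\mathsf H\preceq\mathsf G-\mathsf S\preceq\varepsilon_0\mathsf H\}$$
has probability at least $1-CK^{-8}$. On $\Omega_t$, every dyadic block $Q$ of length $2^j$ satisfies
$$\sum_{k\in Q}\phi_k\phi_k^\top\preceq2^{j+1}H_j.\tag{10}$$
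For every $\mathcal F_t$-measurable vector $v$ with $\|v\|^2\lesssim K$,
$$\mathbb E[\mathsf G(v)\mid\mathcal F_t]\ge(1-\iota)\mathsf S(v)-CK^{-4},\qquad\mathbb E\big[\|(\mathsf G-\mathsf S)v\|_{\mathsf H^{-1}}^2\mid\mathcal F_t\big]\le\varepsilon_0^2\mathsf S(v)+CK^{-4}.\tag{11}$$

*Proof.* First work under $\mathbb E^\circ$. Write $\mathsf G=\sum_i\mathsf G_i$, where $\mathsf G_i$ collects the samples of worker $i$. These forms are independent, and $\mathbb E^\circ\mathsf G=\mathsf S$.

Put $M=N/(C_1\ell^4)$. In a block of length $2^j$, a worker makes $b\le\zeta(2^j/N+1)\lesssim\tau$ steps. Split them into $O(1)$ pieces of length at most $\tau$, and apply Definition 1 to each. The worker's sum of $\phi\phi^\top$ over the block is then at most
$$M(b\Sigma+CD_NI)\preceq C\frac MN\big(2^j\Sigma+N(1+D_N)I\big)\preceq C\frac MN\,2^jH_j .$$
The last step uses (1). With probability $1-O(K^{-9})$ this holds for all dyadic blocks, and we then call the worker regular.

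The path $\Pi_jf$ is constant on blocks of length $2^j$. For a regular worker it follows that
$$\mathsf G_i(f)\le(L+1)\sum_j\mathsf G_i(\Pi_jf)\le\varpi\,\mathsf H(f),\qquad\varpi=\frac{C}{C_1\ell^3}.$$
Let $\widetilde{\mathsf G}_i$ equal $\mathsf G_i$ if worker $i$ is regular, and $0$ otherwise. Then $\sum_i\widetilde{\mathsf G}_i=\mathsf G$ except with probability $O(K^{-8})$. Also $0\preceq\mathsf S-\sum_i\mathbb E^\circ\widetilde{\mathsf G}_i\preceq CK^{-8}I$.

Apply (4) to $\mathsf H^{-1/2}\widetilde{\mathsf G}_i\mathsf H^{-1/2}$ with $x=\varepsilon_0/2$. Since $\varepsilon_0^2/\varpi\gtrsim C_1\ell$, a large $C_1$ gives the probability bound for $\Omega_t$ under $\mathbb E^\circ$.

Independence and $\widetilde{\mathsf G}_i\mathsf H^{-1}\widetilde{\mathsf G}_i\preceq\varpi\widetilde{\mathsf G}_i$ give
$$\mathbb E^\circ\Big\|\sum_i(\widetilde{\mathsf G}_i-\mathbb E^\circ\widetilde{\mathsf G}_i)v\Big\|^2_{\mathsf H^{-1}}\le\varpi\,\mathsf S(v).$$
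The two random quantities in (11) are $O(K^3)$ pathwise, and $4\varpi\le\varepsilon_0^2$ for large $C_1$. Removing the truncation and applying Lemma 2 proves (11) and the probability bound under the true law.

For (10), take $f=x\mathbf 1_Q$ with $x\in\mathbb R^d$. Then $\Pi_if=0$ for $i<j$, so $\mathsf H(f)\le2^j\|x\|_{H_j}^2$. On $\Omega_t$ we have $\mathsf G\preceq2\mathsf H$. ∎

**Lemma 5 (Decorrelation).** Assume (1). Then (7) holds for $W\le t\le K-2W$.

*Proof.* Put $v=e_t$ and $m_k=\omega_k-\omega_t$ for $k\in I_t$. Sums over $l$ range over $[t,t+2W)$ unless stated otherwise. All quantities below are $O(K^5)$ pathwise. The complement of $\Omega_t\cap\Omega_{t-W}$ therefore contributes $O(K^{-3})$ to their expectations.

*Step 1: the recursion controls $\mathsf H(m)$.* Comparing eigenvalues gives $H_j\preceq2\Sigma+\nu_j^2H_j^{-1}$. Thus
$$\mathsf H(m)\le2\mathsf S(m)+\sum_j\nu_j^2\sum_k\|(\Pi_jm)_k\|^2_{H_j^{-1}}.\tag{12}$$
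The vector $(\Pi_jm)_k$ is an average of increments of $\omega$ within an interval $Q$ of length $2^{j+1}$. For $j<L$, $Q$ is the dyadic block containing $k$. For $j=L$, it is $[t,t+2W)$. By (10) for $\Omega_t$ and $\Omega_{t-W}$, and the covariance comparison in Lemma 2,
$$\sum_{l\in Q}\phi_l\phi_l^\top\preceq C2^jH_j .$$

Up to sign, each increment equals $\beta\sum_{l\in Q'}(h_l+\xi_l)\phi_l$ for an interval $Q'\subset Q$. The last display and Cauchy–Schwarz give
$$\nu_j^2\Big\|\beta\sum_{l\in Q'}h_l\phi_l\Big\|_{H_j^{-1}}^2\lesssim\nu_j^2\beta^22^j\sum_{l\in Q}h_l^2=2^{-j}\sum_{l\in Q}h_l^2 .$$
For the martingale part, $\nu_j^2H_j^{-1}\preceq\nu_jI$ gives
$$\nu_j^2\,\mathbb E\Big\|\beta\sum_{l\in Q'}\xi_l\phi_l\Big\|^2_{H_j^{-1}}\lesssim\nu_j\beta^22^j=\beta .$$
Summing over $k$ and $j$ in (12), we obtain
$$\mathbb E\mathsf H(m)\le2\,\mathbb E\mathsf S(m)+C\ell\Big(\sum_l\mathbb Eh_l^2+\beta W\Big)+CK^{-3}.\tag{13}$$

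*Step 2: sampled error controls stationary error.* Expand $(\mathsf S-\mathsf G)(v+m)$ and apply Young's inequality to the cross term. On $\Omega_t$,
$$\mathsf S(v+m)\le\mathsf G(v+m)+(\mathsf S-\mathsf G)(v)+\varepsilon_0^{-1}\|(\mathsf G-\mathsf S)v\|_{\mathsf H^{-1}}^2+2\varepsilon_0\mathsf H(m).$$
Take expectations and use (11), (13) and $\mathsf S(m)\le2\mathsf S(v+m)+2\mathsf S(v)$. Since $\varepsilon_0\ell=\iota=10^{-3}$,
$$\mathbb E\mathsf S(v+m)\le2\,\mathbb E\mathsf G(v+m)+\frac W{50}\mathcal E_t+C\Big(\sum_l\mathbb Eh_l^2+\beta W+K^{-3}\Big).\tag{14}$$

*Step 3: the moving target.* We have $v+m_k=e_k+(\bar\omega_k-\bar\omega_t)$. By (5) and $\sigma W\le1$,
$$\sum_{k\in I_t}\max_{s\in\mathcal S_+}\big(\phi(s)^\top(\bar\omega_k-\bar\omega_t)\big)^2\le2\sum_lq_l^2 .$$
Consequently $\mathsf G(v+m)\le2\sum_ly_l^2+4\sum_lq_l^2$. Since $\Sigma_{\theta_k}\preceq2\Sigma$, we also have
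$$\sum_{k\in I_t}\mathcal E_k\le4\,\mathbb E\mathsf S(v+m)+8\sum_l\mathbb Eq_l^2 .$$
Combining these bounds with (14) proves (7). ∎

### C.2 Supporting lemmas for Theorems 4 and 5

**Lemma 6.** Run two alternating workers in an admissible two-room environment, with $\beta$ a small constant and $d$ large. There is a random time $k^*$ with $\mathbb Ek^*\lesssim T$ such that, with probability $1-O(1/d)$,
$$\|\omega_k-\omega^*\|^2\le d^{-4}\quad\text{for all }k\ge k^*.$$

*Proof.* A worker is at a hub at least every other step. The workers therefore first occupy different rooms after $O(T)$ steps in expectation. Divide the next $2d^{15}$ updates into $d^{13}$ blocks of length $2d^2$, and let $k^*$ be the end of the last block.

A room change occurs in this period with probability at most $2/d$. Each hub step selects a given row of its room with probability $1/d$. So the probability that no room changes and some block misses some row is at most $d^{14}e^{-\Omega(d)}$. Suppose that every block visits every row.

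By Lemma 1(c) and (3), $\sum_k(y_k^2+\delta_k^2)\lesssim d^3$. Some block therefore contributes $O(d^{-10})$. Let $k_1$ be the first index after that block. For each $k$ in the block,
$$|\phi_k^\top e_{k_1}|\le|y_k|+\beta\sum_{k\le l<k_1}|\delta_l|\lesssim d^{-4}.$$
Every row appears, so $\|e_{k_1}\|_\Sigma^2\lesssim d^{-8}$. By (3), $\|e_{k_1}\|^2\lesssim d^{-5}$. Applying Lemma 1(c) from $k_1$ gives $\|e_k\|^2\lesssim d^{-5}$ for all $k\ge k_1$. ∎

**Lemma 7.** Let $X$ be an $m\times m$ matrix of i.i.d. centered Gaussians, and let $u$ be uniform on the unit sphere. Suppose $X$ and $u$ are independent, and also conditionally independent given $Z$. If $I(X;Z)\le b$, then for every even $n$ with $2\le n\le m/4$,
$$I(Xu;u,Z)\le\frac m{m-2n}\Big(I(u;Z)+\frac n2\log\frac mn\Big)+\frac bn+\sqrt{\frac{mb}n}.$$

*Proof.* Scale the entries to unit variance, and assume $I(u;Z)<\infty$. Given $Z$, let the columns of $U$ be $n$ independent copies of $u$, independent of $X$. Write $U=QR$ for the thin QR factorization. Then $I(X;U,Z)\le b$.

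Under the prior of $X$, with $Q$ fixed, $XQ$ is standard Gaussian and $\log\mathbb Ee^{-t\|XQ\|_F^2}\le mn(t^2-t)$ for $t>0$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\|XQ\|_F^2\ge mn-2\sqrt{mnb}.$$
By data processing, the conditional law of $XQ$ has expected divergence at most $b$ from the standard Gaussian. Writing $h$ for differential entropy, we get
$$h(XQ\mid U,Z)\ge\frac{mn}2\log(2\pi e)-b-\sqrt{mnb}.$$

A change of variables and subadditivity give
$$h(XQ\mid U,Z)+m\sum_i\mathbb E\log R_{ii}=h(XU\mid U,Z)\le n\,h(Xu\mid u,Z).$$
Since $h(Xu)=\frac m2\log(2\pi e)$, it follows that
$$I(Xu;u,Z)\le\frac bn+\sqrt{\frac{mb}n}+\frac mn\sum_{i=1}^n\mathbb E\log\frac1{R_{ii}}.\tag{15}$$

Here $R_{ii}$ is the distance from the $i$th column of $U$ to the span of the earlier columns. The distance $\Delta$ from a uniform unit vector to a fixed $n$-dimensional subspace satisfies $\Delta^2\sim\mathrm{Beta}(\frac{m-n}2,\frac n2)$. Hence
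$$\mathbb E\,\Delta^{-(m-2n)}=\prod_{j=1}^{n/2}\frac{m-2j}{2n-2j}\le(m/n)^{n/2}.$$
The same bound holds for smaller subspaces. The mutual information between the $i$th column and $Z$ together with the earlier columns equals $I(u;Z)$. A second application of Donsker–Varadhan gives
$$(m-2n)\,\mathbb E\log\frac1{R_{ii}}\le I(u;Z)+\frac n2\log\frac mn .$$
Substituting into (15) proves the lemma. ∎
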